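# Subspace and Matrix Search in Schatten-$p$ Distance for $0<p<2$: The Threshold Is $2^{1/p-1/2}$ under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate near neighbor search among $N$ matrices of size $D\times D$ in the Schatten-$p$ distance, for fixed $0<p<2$. This includes search among subspaces of equal dimension under the distance $(\sum_i\sin^p\theta_i)^{1/p}$, where the $\theta_i$ are the principal angles. For every fixed approximation factor above $2^{1/p-1/2}$, we give a randomized data structure with polynomial preprocessing time and query time polynomial in $D$ and $\log N$. For every fixed factor below this value, polynomial preprocessing and strongly sublinear query time are impossible under the randomized Strong Exponential Time Hypothesis (SETH), even for subspaces of dimension $O(\log N)$. For the nuclear norm and the trace distance, the threshold is therefore $\sqrt2$. The main tool is a data-dependent Euclidean embedding whose constant is unconditionally optimal.

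## 1. Formulation: Searching with Schatten Distances

**The problem.** A basic question about subspace search is how small the approximation factor $c$ can be. We answer it for a family of distances that contains the nuclear norm.

Let $\|X\|_p$ be the $\ell_p$ (quasi-)norm of the singular values of $X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. Throughout, $0<p<2$ is fixed, $N,D\ge2$, and
$$\Phi(X,Y)=\|X-Y\|_p^p,\qquad \kappa=2^{1-p/2}.$$

Let $G(D,d)$ be the Grassmannian of $d$-dimensional subspaces of $\mathbb R^D$. If $L,L'\in G(D,d)$ have orthogonal projections $P,P'$ and principal angles $\theta_1,\dots,\theta_d$, we put
$$\operatorname{dist}_p(L,L')=\Big(\sum_{i=1}^d\sin^p\theta_i\Big)^{1/p}=2^{-1/p}\|P-P'\|_p .$$
Subspace search is thus a special case of matrix search.

**Definition 1.1.** In the *$(R,c)$-near neighbor problem* we preprocess $N$ data items. For each fixed query within distance $R$ of some item, we must return an item within distance $cR$, with probability at least $2/3$.

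**Earlier work.** Basri, Hassner and Zelnik-Manor [2] use projection matrices to reduce subspace search to Euclidean search, which covers $p=2$ for subspaces of equal dimension. Wang, Atev, Wright and Lerman [17] hash subspaces with random lines. They obtain locality sensitivity for the geodesic distance when $c>\sqrt d$ and $R$ is small. They attribute this restriction to the difference between pairs with equal principal angles and pairs with a single nonzero angle. That observation is our starting point.

In $\ell_1$ and $\ell_2$, every fixed $c>1$ is attainable with polynomial preprocessing and with query time polynomial in the dimension and $\log N$ [7, 8]. Naor, Pisier and Schechtman [11] show that the nuclear norm has no comparable dimension reduction, and they discuss the search problem for it.

For $1\le p\le2$, unspecified constant factors are known through the noncommutative Mazur map [1, 9, 14]. The closest result is that of Kush, Nikolov and Tang [9, Theorem 3]. They achieve $c=O(\varepsilon^{-2/p})$ with polynomial preprocessing, space $N^{1+\varepsilon}$ and query time $N^\varepsilon$, up to factors $D^{O(1)}\log N$.

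Rubinstein [15] proves conditional hardness in $\ell_p$ for a factor $1+\varepsilon$, where $\varepsilon$ depends on the exponents in the running times. We know of no earlier result that decides whether every fixed $c>1$ is attainable for the nuclear norm.

**Main theorems.**

**Theorem 1.2.** *Fix $0<p<2$ and $c>2^{1/p-1/2}$. The $(R,c)$-near neighbor problem for real $D\times D$ matrices under $\|\cdot\|_p$ has a randomized data structure with preprocessing time and space $(ND)^{O(1)}$ and query time $(D\log N)^{O(1)}$. The exponent of $N$ is $O(1+(c^p-\kappa)^{-2})$.*

The randomized *Orthogonal Vectors Conjecture* says that for every $\delta>0$ there is a $C_0$ with the following property. No bounded-error algorithm decides in time $O(n^{2-\delta})$ whether two sets of $n$ vectors in $\{0,1\}^{C_0\log n}$ contain an orthogonal pair, one from each set. It follows from randomized SETH [18].

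**Theorem 1.3.** *Assume this conjecture. Fix $0<p<2$, $1\le c<2^{1/p-1/2}$, and $k,\gamma>0$. There is a constant $C$ such that no data structure solves the $(R,c)$-near neighbor problem in $(G(2d,d),\operatorname{dist}_p)$, for all $d\le C\log N$ and all $R$, with preprocessing time $O(N^k)$ and query time $O(N^{1-\gamma})$.*

The data structure rests on the following embedding. It is an average-distortion embedding in the spirit of [9, 12], with a lower bound that holds for each query separately.

**Theorem 1.4.** *Fix $0<p<2$ and $0<\varepsilon<1$. Let $Y_1,\dots,Y_N$ be $D\times D$ matrices with $\Phi(Y_i,Y_j)\le\rho$ for all $i,j$, and let $\omega$ be a probability vector. In time $(ND)^{O(1)}$ one can construct a map $F$ into Euclidean space such that, whenever $\max_i\Phi(X,Y_i)\le\rho$,*
$$\|F(X)-F(Y_i)\|^2\le\kappa\,\Phi(X,Y_i)+\varepsilon\rho\quad\text{for all } i, \tag{1}$$
$$\sum_i\omega_i\|F(X)-F(Y_i)\|^2\ge\sum_i\omega_i\,\Phi(X,Y_i)-\varepsilon\rho. \tag{2}$$
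*The target dimension, description length and evaluation time of $F$ are $D^{O(1)}$. No constant smaller than $\kappa$ works for all inputs and all $\varepsilon$, even without bounds on time or dimension.*

Replacing each complex entry by a real $2\times2$ block extends Theorem 1.2 to complex matrices. Dividing projections by their rank turns Theorem 1.3 into a statement about density matrices. Both theorems therefore apply to the trace distance, with threshold $\sqrt2$.

Splitting the data into groups of size a small power of $N$ gives a low-space version. For every $c>2^{1/p-1/2}$ and $\delta>0$, it has space $N^{1+\delta}D^{O(1)}$ and query time $N^{1-\Omega(1)}D^{O(1)}$.

We do not settle the endpoint $c=2^{1/p-1/2}$ or the range $p>2$, and our polynomials are too large for practical use. The algorithms are described in exact arithmetic, and Appendix A.4 addresses rounding.

## 2. Investigation of the Constant $c$

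The number $\kappa$ arises from two separate computations. The first leads to the lower bound and the second to the algorithm.

**Equal angles and concentrated angles.** Consider the space of real functions of $(x_0,\dots,x_K)\in\{\pm1\}^{K+1}$. For $i\in[K]$, let $\Lambda_i$ be multiplication by $x_i$. For $W\subseteq[K]$, let $\Sigma_W$ be the operator that changes the sign of $x_0$ and of every $x_j$ with $j\in[K]\setminus W$.

These operators are symmetric involutions of trace zero. Hence
$$P_W=(I+\Sigma_W)/2,\qquad Q_i=(I+\Lambda_i)/2$$
are projections of rank $2^K$, and
$$(P_W-Q_i)^2=(2I-\Sigma_W\Lambda_i-\Lambda_i\Sigma_W)/4 .$$

If $i\notin W$, the two involutions anticommute, so all principal angles equal $\pi/4$. If $i\in W$, they commute and their product has trace zero, so half of the angles are $\pi/2$ and the others are $0$. Therefore
$$\Phi(P_W,Q_i)=\begin{cases}2^K,& i\in W,\\ \kappa\,2^K,& i\notin W.\end{cases} \tag{3}$$

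Anticommuting matrices are an established tool for the nuclear norm [3, 13]. In particular, Briët, Regev and Saket [3] use them to prove tight hardness for the noncommutative Grothendieck problem.

**Logarithmic scales.** Let $A,B$ be real positive definite $n\times n$ matrices, and let $\lambda_j$ be the eigenvalues of $A^{-1}B$. Define
$$\psi(A,B)=\sum_j\log\frac{1+\lambda_j^2}{2\lambda_j},\qquad S(A,B)=2\sum_j\log\frac{(1+\lambda_j)^2}{4\lambda_j}.$$
Both are nonnegative and invariant under $(A,B)\mapsto(GAG^T,GBG^T)$ for invertible $G$. The function $S$ is four times the Stein divergence [16].

For $t>0$, lift a $D\times D$ matrix $X$ to
$$A_t(X)=M_X^TM_X,\qquad M_X=\begin{pmatrix}I&\sqrt2\,X/t\\0&I\end{pmatrix}.$$
We have $M_YM_X^{-1}=M_{Y-X}$, and the singular value decomposition splits this matrix into $2\times2$ blocks. Each singular value $\sigma_j$ of $X-Y$ gives two eigenvalues $\lambda^{\pm1}$ of $A_t(X)^{-1}A_t(Y)$, with $\lambda+\lambda^{-1}=2+2\sigma_j^2/t^2$. The values of $\psi$ and $S$ on the lifted pair are thus
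$$\psi_t=2\sum_j\log\Big(1+\frac{\sigma_j^2}{t^2}\Big),\qquad S_t=4\sum_j\log\Big(1+\frac{\sigma_j^2}{2t^2}\Big). \tag{4}$$

Since $0<p<2$, we may normalize $d\mu=\mathrm{const}\cdot t^{p-1}dt$ on $(0,\infty)$ so that $\int2\log(1+t^{-2})\,d\mu=1$. A change of variables gives
$$\int\psi_t\,d\mu=\Phi(X,Y),\qquad \int S_t\,d\mu=\kappa\,\Phi(X,Y). \tag{5}$$
It remains to find a squared Euclidean distance that is at most $S$ for every pair and at least $\psi$ on average over the data.

## 3. Proof of Main Theorems

**Proof of Theorem 1.2.** We use Theorem 1.4, which is proved below. Let $\varepsilon>0$ be small. We first treat a cluster $\{Y_i\}$ of at most $N$ matrices with pairwise $\Phi\le\rho$, and a query $X$ with $\max_i\Phi(X,Y_i)\le\rho$. Rescale so that $\rho=1$.

We build a ternary tree of depth $T=\lceil\varepsilon^{-2}\log N\rceil$, whose paths are runs of the multiplicative weights method [4]. Each node has a probability vector $\omega$, which is uniform at the root. The node stores:

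- the map $F$ of Theorem 1.4 for $\omega$, and the mean $\bar y=\sum_i\omega_iF(Y_i)$;
- a fresh standard Gaussian vector $g$;
- one data matrix sampled independently from $\omega$.

Put $y_i=F(Y_i)-\bar y$. The children are labelled by $\sigma\in\{-1,0,1\}$. Child $\sigma$ has weights proportional to $\omega_i\exp(-\varepsilon\hat\ell_i)$, where
$$\hat\ell_i=\|y_i\|^2-2\sqrt{2\pi}\,\sigma\langle g,y_i\rangle .$$

At a node, the query computes $x=F(X)-\bar y$. By (1), $\|x\|\le2$ and $\|y_i\|\le2$. It moves to the child $\sigma=\operatorname{sign}\langle g,x\rangle$ with probability $\|x\|/2$, and to the child $0$ otherwise. At the end it returns the closest stored sample on its path.

Condition on the history before the current node. Then $\mathbb E[\sigma g]=x/\sqrt{2\pi}$, so
$$\ell_i:=\mathbb E\hat\ell_i=\|x-y_i\|^2-\|x\|^2 .$$
Moreover $|\hat\ell_i|\le4+2\sqrt{2\pi}\,|\langle g,y_i\rangle|$. The inequality $e^{-a}\le1-a+a^2e^{|a|}$ then gives $\mathbb Ee^{-\varepsilon\hat\ell_i}\le1-\varepsilon\ell_i+O(\varepsilon^2)$.

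Let $Y_*$ be the matrix of the cluster closest to $X$. By Jensen's inequality, the expected increase of $\log(1/\omega_*)$ in one step is at most
$$\varepsilon\Big(\ell_*-\sum_i\omega_i\ell_i\Big)+O(\varepsilon^2)\le\varepsilon\Big(\kappa\Phi(X,Y_*)-\sum_i\omega_i\Phi(X,Y_i)\Big)+O(\varepsilon^2),$$
where we used (1) and (2). The quantity $\log(1/\omega_*)$ starts at most at $\log N$ and is never negative. Summing over the path shows that the average value of $\Phi(X,\cdot)$ on its samples has expectation at most $\kappa\Phi(X,Y_*)+O(\varepsilon)$. The same bound holds for the closest sample.

The returned value lies in $[0,1]$, so by Markov's inequality it exceeds its mean by more than $\varepsilon$ with probability at most $1/(1+\varepsilon)$. Take the best answer $Y$ from $O(\varepsilon^{-1}\log(1/\beta))$ independent trees. With probability at least $1-\beta$, in the original scale,
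$$\Phi(X,Y)\le\kappa\Phi(X,Y_*)+C_1\varepsilon\rho, \tag{6}$$
where $C_1$ is an absolute constant.

We now remove the cluster assumption. We use
$$\Phi(X,Z)\le2\Phi(X,Y)+2\Phi(Y,Z).$$
For $p\ge1$ this follows from the triangle inequality. For $p<1$ it follows from the subadditivity of $\|\cdot\|_p^p$ [10].

Let $r=R^p$ and $J=\lceil\log_24D\rceil$. For each data matrix $Y_0$ and each $2\le j\le J$, build the trees for the cluster $\{Y_i:\Phi(Y_i,Y_0)\le4\cdot2^jr\}$, with $\rho=16\cdot2^jr$ and $\beta=1/(10J)$. Also build a Euclidean $(R,2)$-near neighbor structure [7, 8] for the Frobenius norm, with success probability $0.9$.

Suppose that some data matrix $Y$ has $\Phi(X,Y)\le r$. Since $\|Z\|^p\le\|Z\|_p^p\le D\|Z\|^p$, the Euclidean structure finds a matrix $Y_0$ with $\Phi(X,Y_0)\le2^Jr$.

Whenever $\Phi(X,Y_0)\le2^jr$, the cluster indexed by $(Y_0,j)$ contains $Y$, and $X$ is an admissible query for it. By (6), its answer has $\Phi$-value at most $(\kappa+16C_1\varepsilon2^j)r$. Choose $\varepsilon$ so that $64C_1\varepsilon=\min\{1,c^p-\kappa\}$. For $j\ge3$ the bound is at most $2^{j-1}r$, so we replace $Y_0$ by the answer and decrease $j$. For $j=2$ it is at most $c^pr$, as required.

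The total failure probability is at most $0.2$. Each tree has $N^{O(\varepsilon^{-2})}$ nodes, and a query visits $O(\log N)$ nodes in each of $O(J\log J)$ trees. This gives the stated bounds. $\square$

**Proof of Theorem 1.3.** We combine (3) with the reduction of Rubinstein [15]. His Theorem 3.1 gives, for each $2\le T\le m$, the following polynomial-time protocol, in which Alice holds $a\in\{0,1\}^m$ and Bob holds $b\in\{0,1\}^m$. Merlin sends Alice $O(m\log T/T)$ bits, the players toss $O(\log m)$ shared coins, and Bob sends Alice $O(T\log T)$ bits. If $a\perp b$, some message of Merlin makes Alice always accept. Otherwise she accepts each message with probability at most $1/2$.

We may assume $k\ge2$ and $\gamma\le1$. Take $C_0$ from the conjecture for $\delta=\gamma/(3k)$, and let $m=C_0\log n$. Choose a constant $T$ so that Merlin has at most $n^{\gamma/(2k)}$ possible messages. Choose $\eta>0$ with $(1-\eta)\kappa>c^p$. Repeating the coin tosses and Bob's message a constant number of times lowers the error to $\eta/2$. Bob's combined message lies in an alphabet $[K]$ of constant size.

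Draw $\ell=O(\eta^{-2}\log n)$ independent coin strings. Let $i_s(b)$ be Bob's message on string $s$. Let $W_s(a,\pi)$ be the set of messages that Alice accepts on that string when Merlin sends $\pi$. Form the projections
$$Q(b)=\bigoplus_{s=1}^\ell Q_{i_s(b)},\qquad P(a,\pi)=\bigoplus_{s=1}^\ell P_{W_s(a,\pi)} .$$
Their ranges lie in $G(2d,d)$ with $d=\ell2^K$. Set $R^p=d/2$. If Alice accepts on a fraction $\alpha$ of the strings, (3) shows that the two ranges satisfy
$$\operatorname{dist}_p^p=\big(\alpha+(1-\alpha)\kappa\big)R^p .$$

Suppose that $a\perp b$ and $\pi$ is the correct message. Then the distance is $R$. By Hoeffding's inequality, with probability at least $0.9$ every input $b'\not\perp a$ has $\alpha\le\eta$ for this $(a,\pi)$, and hence distance greater than $cR$.

Split Bob's vectors into groups of size $N=\lceil n^{1/k}\rceil$. Then $d\le C\log N$ for a constant $C$. Suppose that the data structure exists for this $C$, and build it on each group. Ask every query $P(a,\pi)$ of every group, stopping it at the time bound, and test each answer for orthogonality.

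If an orthogonal pair exists, we find one with probability at least $0.6$. We never report a false one. Up to logarithmic factors the time is $n^{2-1/k}+n^{2-\gamma/(2k)}$. This is $O(n^{2-\delta})$, a contradiction. $\square$

**Proof of Theorem 1.4.** For positive definite $n\times n$ matrices $A$ and $B$, write
$$u=(A-I)(A+I)^{-1},\qquad v=(B-I)(B+I)^{-1},\qquad \tau(u)=2u(I+u^2)^{-1}.$$
The matrices $u$ and $v$ are symmetric with operator norm below $1$. Define
$$H(A,B)=2\int_0^\infty\|e^{-sA}-e^{-sB}\|^2\,\frac{ds}s,$$
$$U(A,B)=2\sum_{k\text{ odd}}\frac{\|u^k\|^2+\|v^k\|^2}k-\langle\tau(u),\tau(v)\rangle .$$
The function $H$ is a squared Hilbert space distance. Unlike $S$ and $\psi$, the functions $H$ and $U$ change under congruence, and we will use this freedom.

We need three lemmas, all proved in the Appendix. Lemma 3.1 compares $H$ with $S$ and $U$ with $\psi$. Lemma 3.2 says that $H\ge U$ on average, up to a linear term. Lemma 3.3 identifies that term as the derivative of a nonnegative potential.

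**Lemma 3.1.** *We have $H(A,B)=2\sum_{k\ge1}\|u^k-v^k\|^2/k$ and $H(A,I)=S(A,I)$. Moreover,*
$$H(A,B)\le S(A,B),\qquad \psi(A,B)\le U(A,B).$$

**Lemma 3.2.** *Let $B$ be random with at most $N$ values. There is a symmetric matrix $\Gamma$, depending only on the law of $B$, such that every positive definite $A$ satisfies*
$$\mathbb E\,[H(A,B)-U(A,B)]\ge\langle\Gamma,\,u+\mathbb Ev\rangle .$$
*We have $\|\Gamma\|=O(n+\mathbb ES(B,I))$, and $\Gamma$ can be computed to accuracy $\delta$ in time polynomial in $N$, $n$ and $1/\delta$.*

**Lemma 3.3.** *For every symmetric $\Gamma$ and $h\ge0$,*
$$S(e^{h\Gamma/4}Ae^{h\Gamma/4},I)\le S(A,I)+h\langle\Gamma,u\rangle+\tfrac12h^2\|\Gamma\|^2 .$$

*One scale.* Let $\Delta\ge1$ and $0<\delta<1$. Let $B$ equal $B_i$ with probability $\omega_i$, where $S(B_i,B_j)\le\Delta$ for all $i,j$. Call $A$ *admissible* if $S(A,B_i)\le\Delta$ for all $i$. In particular, each $B_i$ is admissible.

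Define a sequence of congruences by
$$G_0=B_1^{-1/2},\qquad G_{j+1}=e^{h\tilde\Gamma_j/4}G_j .$$
Here $\Gamma_j$ is the matrix of Lemma 3.2 for $B^{(j)}=G_jBG_j^T$, and $\tilde\Gamma_j$ is a symmetric matrix with $\|\tilde\Gamma_j-\Gamma_j\|\le\delta/(4\sqrt n)$. The sequence does not depend on $A$.

For an admissible $A$, put $A^{(j)}=G_jAG_j^T$ and
$$V_j=S(A^{(j)},I)+\mathbb ES(B^{(j)},I),\qquad E_j=\mathbb EH(A^{(j)},B^{(j)})-\mathbb E\psi(A,B).$$
Then $V_j\ge0$, $V_0\le2\Delta$, and $E_j\le\Delta$ by Lemma 3.1. Since $\|u+\mathbb Ev\|\le2\sqrt n$, the three lemmas and the invariance of $\psi$ give
$$V_{j+1}\le V_j+hE_j+\tfrac12h\delta+h^2\|\tilde\Gamma_j\|^2 . \tag{7}$$

Set $V_{\max}=2\Delta+(2\Delta/\delta+1)(\Delta+1)$. By Lemma 3.2 we can choose $h\le1$, inverse polynomial in $n,\Delta,1/\delta$, so that $h\|\tilde\Gamma_j\|^2\le\delta/2$ whenever $V_j\le V_{\max}$. Let $T=\lceil2\Delta/(\delta h)\rceil$.

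By induction, (7) gives $V_j\le2\Delta+jh(\Delta+1)\le V_{\max}$ for all $j\le T$. Summing (7) and using $V_T\ge0$, we obtain
$$\frac1T\sum_{j<T}\mathbb EH(A^{(j)},B^{(j)})\ge\mathbb E\psi(A,B)-2\delta . \tag{8}$$

Next we make $H$ finite-dimensional. The bound on $V_j$ places the spectrum of $A^{(j)}$ in $[e^{-L},e^L]$, with $L=V_{\max}+2$, for every admissible $A$. As a function of $\log s$, the integrand of $H(A^{(j)},B^{(j)})$ is $O(n)$-Lipschitz. For $|\log s|>L$ it is $O(ne^{L-|\log s|})$. A fixed Riemann sum with polynomially many nodes therefore approximates $H$ within $\delta$.

Concatenate the matrices $e^{-sA^{(j)}}$ over these nodes and over $j<T$, with the corresponding weights. The result is a vector $f(A)$ of polynomial dimension. By Lemma 3.1 and (8), every admissible $A$ satisfies
$$\|f(A)-f(B_i)\|^2\le S(A,B_i)+\delta,\qquad \mathbb E\|f(A)-f(B)\|^2\ge\mathbb E\psi(A,B)-3\delta . \tag{9}$$

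*All scales.* Rescale so that $\rho=1$. For a pair with $\Phi\le1$, (4) gives
$$\psi_t\le\min\{2D\log(1+t^{-2}),\ 2t^{-2}\}.$$
We can therefore choose $t_1=D^{-O(1)}$ and a constant $t_*$ so that each of the ranges $t<t_1$ and $t>t_*$ contributes at most $\varepsilon$ to $\int\psi_t\,d\mu$.

Put $t_k=t_1(1+\varepsilon)^{(k-1)/p}$ and $\mu_k=\mu([t_{k-1},t_k])$. Let $M=O(\log D)$ be the first index with $t_M\ge t_*$. Both $\psi_t$ and $S_t$ decrease in $t$, and $\mu_{k+1}=(1+\varepsilon)\mu_k$. Hence (5) gives
$$\sum_{k=1}^M\mu_kS_{t_k}\le\kappa\Phi,\qquad \sum_{k=1}^M\mu_k\psi_{t_k}\ge\frac{\Phi-2\varepsilon}{1+\varepsilon}\ge\Phi-3\varepsilon . \tag{10}$$

At scale $t_k$, apply the one-scale construction to $B_i=A_{t_k}(Y_i)$ with $n=2D$. By (4), a value $\Delta=O(D\log D)$ makes the lifts of all relevant $X$ admissible. Take $\delta=\varepsilon/(1+\sum_k\mu_k)$, which is bounded below by a constant. Call the resulting map $f_k$, and set
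$$F(X)=\big(\sqrt{\mu_k}\,f_k(A_{t_k}(X))\big)_{k\le M}.$$
By (9) and (10), $F$ satisfies (1) and (2) with error $6\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/6$ completes the construction.

*Optimality.* Suppose that a constant $\kappa'<\kappa$ could be used in (1). Take the data $Q_1,\dots,Q_K$ of Section 2 with uniform weights. Rescale so that the two values in (3) are $1$ and $\kappa$, and take $\rho=2$. Put $y_i=F(Q_i)$ and $x_W=F(P_W)$. After a translation these vectors have norm $O(1)$.

Let $W$ contain each index independently with probability $\eta$. Then
$$\frac1K\sum_i\mathbb E\big[\|x_W-y_i\|^2\mid i\in W\big]\le\kappa'+2\varepsilon,\qquad \frac1K\sum_i\mathbb E\|x_W-y_i\|^2\ge(1-\eta)\kappa-2\varepsilon .$$
The two left sides differ by
$$\frac1K\sum_i\mathbb E\big[\chi_i\,(\|x_W\|^2-2\langle x_W,y_i\rangle)\big],\qquad \chi_i=\eta^{-1}\mathbf 1_{i\in W}-1 .$$
The $\chi_i$ are orthogonal and have variance at most $1/\eta$. By Bessel's inequality the difference is $O((\eta K)^{-1/2})$. Letting $K\to\infty$ and then $\eta,\varepsilon\to0$ gives $\kappa'\ge\kappa$, a contradiction. $\square$

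## A. Appendix

### A.1. Two Determinant Inequalities

**Proof of Lemma 3.1.** Let $a_i$ and $b_j$ be the eigenvalues of $A$ and $B$. Let $q_{ij}$ be the squared inner products of the corresponding vectors in orthonormal eigenbases. For all real functions $f,g$,
$$\langle f(A),g(B)\rangle=\sum_{i,j}q_{ij}f(a_i)g(b_j),\qquad \|f(A)-f(B)\|^2=\sum_{i,j}q_{ij}\big(f(a_i)-f(b_j)\big)^2 . \tag{11}$$

We have $S(A,B)=4\log\det(A+B)-2\log\det2A-2\log\det2B$. The identity $\log x=\int_0^\infty(e^{-s}-e^{-sx})\,ds/s$ turns this into
$$S(A,B)=2\int_0^\infty\operatorname{tr}\big(e^{-2sA}+e^{-2sB}-2e^{-s(A+B)}\big)\frac{ds}s .$$
The Golden–Thompson inequality [5] states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$ for symmetric $X,Y$. It gives $S\ge H$. Equality holds when $A$ and $B$ commute, in particular when $B=I$ or $n=1$.

For $n=1$, substitution gives
$$H=S=4\log(1-uv)-2\log(1-u^2)-2\log(1-v^2)=2\sum_{k\ge1}\frac{(u^k-v^k)^2}k .$$
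By (11), the series for $H$ extends to every $n$.

For the remaining inequality we rescale a determinant on both sides and bound it by a trace, as in operator scaling [6]. Let
$$Z=\sqrt2\,(I+A^2)^{-1/2}(A+\mathrm iB)(I+B^2)^{-1/2}.$$
Since $\psi(A,B)=\log|\det(A+\mathrm iB)|^2-\log\det(2AB)$, we have
$$\psi(A,B)-\psi(A,I)-\psi(I,B)=\log\det ZZ^*\le\|Z\|^2-n .$$
Writing $Z$ in the two eigenbases gives
$$\|Z\|^2-n=\sum_{i,j}q_{ij}\Big(\frac{2(a_i^2+b_j^2)}{(1+a_i^2)(1+b_j^2)}-1\Big)=-\sum_{i,j}q_{ij}\,\frac{a_i^2-1}{a_i^2+1}\cdot\frac{b_j^2-1}{b_j^2+1}.$$
This equals $-\langle\tau(u),\tau(v)\rangle$, because $\tau(u)=(A^2-I)(A^2+I)^{-1}$. Finally,
$$\psi(A,I)=\operatorname{tr}\log\big[(I+u^2)(I-u^2)^{-1}\big]=2\sum_{k\text{ odd}}\frac{\|u^k\|^2}k,$$
and likewise for $B$. Thus $\psi\le U$. $\square$

### A.2. Average Behavior of $H-U$

**Proof of Lemma 3.2.** Put
$$m_k=\mathbb Ev^k,\qquad b=\mathbb E\tau(v),\qquad e=u+m_1,$$
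and write $\operatorname{sym}X=(X+X^T)/2$. By Lemma 3.1,
$$\mathbb E[H-U]=\langle\tau(u),b\rangle-4\langle u,m_1\rangle+\sum_{j\ge1}T_j, \tag{12}$$
where
$$T_j=\frac1j\,\mathbb E\|u^{2j}-v^{2j}\|^2-\frac4{2j+1}\langle u^{2j+1},m_{2j+1}\rangle .$$

*The odd powers.* For any symmetric matrix $w$, let
$$r=u(u^{2j}-w)+\mathbb E\,v(v^{2j}-w)=u^{2j+1}+m_{2j+1}-ew .$$
Since $4\|m_{2j+1}\|^2-4\langle r,m_{2j+1}\rangle\ge-\|r\|^2$, we get
$$-4\langle u^{2j+1},m_{2j+1}\rangle\ge-2\|u(u^{2j}-w)\|^2-2\,\mathbb E\|v(v^{2j}-w)\|^2-4\langle e,m_{2j+1}w\rangle . \tag{13}$$

For $j\ge2$ take $w=m_{2j}$. The matrices $u$ and $v$ are contractions, and
$$\|u^{2j}-m_{2j}\|^2+\mathbb E\|v^{2j}-m_{2j}\|^2=\mathbb E\|u^{2j}-v^{2j}\|^2 .$$
As $2/(2j+1)\le1/j$, it follows that
$$T_j\ge-\frac4{2j+1}\langle e,m_{2j+1}m_{2j}\rangle\qquad(j\ge2). \tag{14}$$

*The term $j=1$.* This term must also absorb $\langle\tau(u),b\rangle$, so we choose $w$ differently. Let $z$ minimize the strongly convex function
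$$\tfrac12\|z\|^2+\tfrac12\operatorname{tr}(zm_2z)+\tfrac18\operatorname{tr}z^4-\langle b,z\rangle \tag{15}$$
over symmetric matrices, and set $w=m_2+z^2/2$. The optimality condition is $b=z+\operatorname{sym}(zw)$. In particular,
$$\|b\|^2\ge\|z\|^2+2\langle w,z^2\rangle . \tag{16}$$

Let $\xi=u^2-w$ and $\zeta=v^2-w$, so that $\mathbb E\zeta=-z^2/2$. Expanding $\mathbb E\|\xi-\zeta\|^2$ and using (13) gives
$$T_1\ge\|\xi\|^2-\tfrac23\|u\xi\|^2+\mathbb E\big[\|\zeta\|^2-\tfrac23\|v\zeta\|^2\big]+\langle\xi,z^2\rangle-\tfrac43\langle e,m_3w\rangle .$$
The function $1-\frac23x-(1+x)^{-2}$ is concave on $[0,1]$ with endpoint values $0$ and $1/12$, so it is nonnegative there. With $\xi'=(I+u^2)^{-1}\xi$ and $\zeta'=(I+v^2)^{-1}\zeta$, we conclude that
$$T_1\ge\|\xi'\|^2+\mathbb E\|\zeta'\|^2+\langle\xi,z^2\rangle-\tfrac43\langle e,m_3w\rangle . \tag{17}$$

*The term containing $\tau$.* The matrix $\tau(u)$ is symmetric, and $\tau(u)(I+w)=2u-\tau(u)\xi$. Hence
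$$\langle\tau(u),b\rangle=\langle\tau(u)(I+w),z\rangle=2\langle u,z\rangle-2\langle\xi',uz\rangle .$$
By the Cauchy–Schwarz inequality and $\|uz\|^2=\langle u^2,z^2\rangle$,
$$\langle\tau(u),b\rangle+\|\xi'\|^2\ge2\langle u,z\rangle-\langle u^2,z^2\rangle . \tag{18}$$
The same identity for $v$, averaged, reads $\|b\|^2=2\langle m_1,z\rangle-2\,\mathbb E\langle\zeta',vz\rangle$. Therefore
$$\mathbb E\|\zeta'\|^2\ge\|b\|^2-2\langle m_1,z\rangle-\langle m_2,z^2\rangle . \tag{19}$$

*Conclusion.* Define
$$\Gamma=2z-4m_1-\frac43\operatorname{sym}(m_3w)-\sum_{j\ge2}\frac4{2j+1}\operatorname{sym}(m_{2j+1}m_{2j}).$$
Insert (14), (17), (18) and (19) into (12), and substitute $u=e-m_1$ in the terms linear in $u$. Since $\xi-u^2=-w$, we obtain
$$\mathbb E[H-U]-\langle\Gamma,e\rangle\ge4\|m_1\|^2-4\langle m_1,z\rangle+\|b\|^2-\langle w+m_2,z^2\rangle .$$
By (16) and $m_2\preceq w$, the right side is at least $\|2m_1-z\|^2\ge0$. This proves the inequality.

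By (16), $\|z\|\le\|b\|\le\sqrt n$, so the first three terms of $\Gamma$ have norm $O(n)$. The series has norm at most $2\sum_k\|m_k\|^2/k\le\mathbb ES(B,I)$.

The function (15) is $1$-strongly convex, and it is $O(n)$-smooth on the ball of radius $\sqrt n$. Projected gradient descent therefore approximates $z$ in polynomial time. To evaluate the series, expand $m_{2j+1}m_{2j}$ over pairs of values of $v$ and their spectral projections. A pair of eigenvalues $\alpha,\beta$ contributes the coefficient
$$\sum_{j\ge2}\frac{\alpha^{2j+1}\beta^{2j}}{2j+1}=\frac{\operatorname{artanh}(\alpha\beta)}\beta-\alpha-\frac{\alpha^3\beta^2}3,$$
read as $0$ when $\beta=0$. There are at most $N^2n^2$ such pairs. $\square$

### A.3. Local Behavior of $S(A,I)$

**Proof of Lemma 3.3.** Let $A(h)=e^{h\Gamma/4}Ae^{h\Gamma/4}$ and $u(h)=I-2(A(h)+I)^{-1}$. Then $A'=(\Gamma A+A\Gamma)/4$. Differentiating $S(A,I)=4\log\det\frac{A+I}2-2\log\det A$ gives
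$$\frac d{dh}S(A(h),I)=\langle\Gamma,u(h)\rangle .$$
Moreover $u'=\operatorname{sym}\big((A+I)^{-1}\Gamma A(A+I)^{-1}\big)$. Both $(A+I)^{-1}$ and $A(A+I)^{-1}$ are contractions, so $\|u'\|\le\|\Gamma\|$. The second derivative of $S(A(h),I)$ is thus at most $\|\Gamma\|^2$, and Taylor's theorem gives the claim. $\square$

### A.4. Finite Precision

Translate each cluster so that one of its matrices is $0$, and rescale it to $\rho=1$. The bound $V_j\le V_{\max}$ shows that the lifts, the matrices $G_j$ and their inverses have norms at most $\exp(D^{O(1)})$.

Inequality (7) and the weight estimate in the proof of Theorem 1.2 each concern a single step, starting from the values actually stored. Rounding therefore adds one error term per step, and there are polynomially many steps. These terms are absorbed in $\delta$ and $\varepsilon$ when $(D\log N)^{O(1)}$ bits are kept. For rational input, the stated bounds hold for bit operations as well, up to a factor polynomial in the bit length of the entries and of $R$.
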